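# Home Energy Storage with Uncertain Parameters: Sharp Limits on Non-Simultaneous Charging and Discharging Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual linear model of a lossy battery permits simultaneous charging and discharging. Garifi, Baker, Christensen and Touri showed that, in a home with curtailable solar power and positive prices, any positive throughput penalty excludes this behavior at every optimum. They proposed extending the guarantee to stochastic storage models. We determine how far it extends when one schedule must be feasible for a whole set of battery scenarios.

For parameters that are constant in time, the guarantee survives if either the relative initial state of charge or the round-trip efficiency is known. Suppose instead that the former has spread at most $s\in(0,1)$ and the latter lies in $[\underline\rho,\bar\rho]$, with $\underline\rho<\bar\rho$. For a home that cannot export and pays prices up to $\bar c$, charging and discharging penalties $\alpha,\beta$ work for all such scenario sets and all horizons if and only if
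$$\alpha+\bar\rho\beta\ \ge\ \bar c\,\big(\bar\rho-(1-s)\underline\rho\big).$$
We also find the critical penalty of each individual scenario set. For every fixed finite rational set and every positive rational penalty below the critical one, zero-export scheduling is NP-hard at a flat price. A fraction $1-s$ of the relaxed savings can always be realized, and this is tight.

If efficiencies may vary over time, even in an arbitrarily narrow band, no penalty that leaves cycling profitable works. With zero export, an interior initial state and polynomially many scenarios, the best polynomial-time approximation factor for the savings over $N$ periods then has exponent exactly $1/2$, unless P = NP.

**Index Terms:** energy storage systems, home energy management systems, robust optimization, exact relaxation, computational complexity

## Nomenclature

| Symbol | Meaning |
|---|---|
| $x_t,\ y_t$ | Energy charged and discharged in period $t$ |
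| $\bar x,\ \bar y$ | Positive upper limits on $x_t$ and $y_t$ |
| $X_t,\ Y_t$ | Cumulative charge and discharge through period $t$ |
| $L_t,\ S_t$ | Load and available solar energy, both nonnegative |
| $g_t,\ \sigma_t$ | Grid energy and curtailed solar energy |
| $c_t$ | Electricity price |
| $\alpha,\ \beta$ | Nonnegative charging and discharging penalties |
| $a,\ b$ | Efficiency coefficients ($\eta_c,\eta_d$ in [1]) |
| $l,\ h$ | Initial margins $E^0-E_{\min}$ and $E_{\max}-E^0$ |
| $J$ | Savings relative to an idle battery |

## I. Introduction

A home energy management system (HEMS) schedules an energy storage system (ESS) against forecasts of load, solar power and prices. Conversion losses are usually modeled with separate charging and discharging variables. A battery cannot use both at once, and imposing this condition makes the problem non-convex.

Garifi et al. [1] showed that the condition can be dropped when prices are positive. Without export, any positive penalty on battery use makes simultaneous operation suboptimal. Under net metering no penalty is needed. Their analysis takes the efficiencies and the initial state of charge (SOC) as known, and stochastic ESS models are the first extension they propose.

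We study that extension in its robust form, where one schedule must respect the SOC limits in every scenario of a given set. A new incentive for simultaneous operation then appears. Suppose one scenario is fuller and less efficient than another. Charging and discharging together can hold the first at its upper limit while the second gains energy. The two SOCs move closer, so more energy can safely be discharged later. This can pay even at a flat positive price. We compute its exact marginal value, which is what the penalty must outweigh.

Section II reviews existing guarantees, and Section III states the model. Section IV contains the results and their proofs. Section V works through an example with the battery ratings of [1], and Section VI concludes.

## II. Existing Guarantees for ESS Models

Exactness conditions based on locational prices were given by Li et al. [2], and penalties are used in [3], [4]. Joshi et al. [5] treat a household with different positive buying and selling prices. Prat et al. [6] give a priori conditions that allow negative prices. Liu et al. [7] give a necessary and sufficient condition for a single device with linear costs. Al Taha and Bitar [8] study convexity in the SOC variables.

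These results concern batteries with known parameters. For one such device with linear costs, positive prices suffice for exactness [6, Prop. 1]. Robust storage models such as [9], [10] place the uncertainty in regulation signals or demands. Convex hulls of deterministic ESS models are studied in [11], [12], and the complexity of the related warehouse problem in [13]. We know of no earlier exactness threshold or hardness result for uncertain efficiencies and initial SOC.

Several of our tools are borrowed. Cancelling simultaneous flows and then reducing a later charge is the exchange argument of [1, Prop. 1]. Encoding SUBSET SUM in per-period limits is classical in lot sizing [14]. Hadamard matrices are a standard source of discrepancy lower bounds [15], square-root hardness for discrepancy is due to [16], and randomized rounding to [17].

Our contributions are as follows.

- For constant but uncertain parameters, we find the critical penalty for each scenario set and its worst case in closed form, both without export and under net metering (Propositions 1, 2 and 4).
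- Without export, this penalty is also a computational threshold for every fixed finite rational scenario set (Proposition 3). At any penalty, a fraction $1-s$ of the relaxed savings is realizable (Proposition 5).
- For time-varying efficiency scenarios without export, we show that the guarantee fails at every penalty that leaves cycling profitable, and we determine the exponent of approximability (Proposition 6).

## III. Problem Formulation

A *scenario* is a tuple $(a,b,l,h)$ with $0<a<b$, $l,h\ge0$ and $l+h>0$. Its round-trip efficiency is $a/b$, and its relative initial SOC is $l/(l+h)$.

Let $\mathcal U$ be a nonempty compact set of scenarios. We assume that its round-trip efficiencies lie in $[\underline\rho,\bar\rho]\subset(0,1)$ and that its relative initial SOCs lie in an interval of length $s<1$. The set may be a sample or a confidence region. It may also list actual modules that share one power command in fixed proportions.

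The relaxed problem $(\mathcal R)$ minimizes $\sum_{t=1}^N(c_tg_t+\alpha x_t+\beta y_t)$ subject to, for all $t$,
$$0\le x_t\le\bar x,\quad 0\le y_t\le\bar y,\quad 0\le\sigma_t\le S_t,\quad g_t=L_t-S_t+\sigma_t+x_t-y_t,\tag{1}$$
$$-l\le aX_t-bY_t\le h\qquad\text{for all }(a,b,l,h)\in\mathcal U.\tag{2}$$
With one scenario this is the problem of [1], and we consider the same two settings.

- **Zero export.** We add $g_t\ge0$ and assume $0<c_t\le\bar c$ and $\alpha+\beta>0$. In formulas we put $\underline c=0$, since surplus solar energy is free.
- **Net metering.** The sign of $g_t$ is free, and $0<\underline c\le c_t\le\bar c$.

Since prices are positive, the optimal $(g,\sigma)$ is determined by the *schedule* $(x,y)$. Under net metering, $\sigma_t=0$. Under zero export, feasibility requires $y_t-x_t\le L_t$, and then $g_t=(L_t-S_t+x_t-y_t)^+$.

A schedule is *physical* if $x_ty_t=0$ for all $t$. Problem $(\mathcal P)$ is $(\mathcal R)$ restricted to physical schedules. The *savings* $J$ of a schedule are the cost of the idle schedule $x=y=0$ minus its own cost. The optimal savings of the two problems are $J_{\mathcal R}\ge J_{\mathcal P}\ge0$. We say that *the guarantee holds* if every optimal solution of $(\mathcal R)$ is physical.

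## IV. ESS Model Behavior under Uncertainty

### A. Full Cycles

Define
$$\chi(Y)=\min_{\mathcal U}\frac{h+bY}{a},\qquad \psi(X)=\min_{\mathcal U}\frac{l+aX}{b}.$$
Both are concave increasing bijections of $\mathbb R$. The slopes of $\psi$ lie in $[\underline\rho,\bar\rho]$, and those of $\chi$ in $[1/\bar\rho,1/\underline\rho]$. Constraint (2) becomes
$$X_t\le\chi(Y_t),\qquad Y_t\le\psi(X_t).\tag{3}$$

Let $W=\psi-\chi^{-1}$. This concave function is the energy that can be discharged once some scenario is full. With $W^*=\min_{\mathcal U}(l+h)/b$, we have
$$W(X)\le W^*\ \text{ for all }X,\qquad W(0)\ge(1-s)W^*.\tag{4}$$
The first bound holds because $W(X)\le(l+aX)/b-(aX-h)/b$ in every scenario. For the second, let $e_-$ and $e_+$ be the least and greatest relative initial SOC. Then
$$W(0)=\min_{\mathcal U}l/b+\min_{\mathcal U}h/b\ \ge\ e_-W^*+(1-e_+)W^*.$$

Alternately charging and discharging as far as (3) allows gives the cumulative amounts
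$$A_0=B_0=0,\qquad A_k=\chi(B_{k-1}),\qquad B_k=\psi(A_k).$$
Since $s<1$, we have $B_1>0$. Hence $w_k:=B_k-B_{k-1}=W(A_k)$ is positive for all $k\ge1$. Using right derivatives, put
$$u_k=\chi'_+(B_{k-1}),\qquad v_k=\psi'_+(A_k),\qquad G_M=\prod_{k=1}^Mu_kv_k .$$

Let $A_k(d),B_k(d)$ be the same sequences started from $B_0(d)=d\ge0$. By the chain rule,
$$B_M(d)=B_M+G_Md+o(d),\qquad A_M(d)=A_M+\frac{G_M}{v_M}d+o(d).\tag{5}$$
If $\mathcal U$ is finite, the error terms vanish for small $d$.

The guarantee will be decided by the signs of the numbers
$$\Gamma_M=G_M\lambda_M-(\bar c-\underline c),\qquad\text{where}\quad \lambda_M=\bar c-\beta-\frac{\alpha+\underline c}{v_M}.$$
Here $\Gamma_M$ is the marginal profit from simultaneous operation ahead of $M$ full discharges. Since $\lambda_M\le\bar c-\underline c$, the inequality $\Gamma_M>0$ implies $\lambda_M>0$ and $G_M>1$.

### B. The Critical Penalty

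**Proposition 1.** *In either setting, suppose $\Gamma_M<0$ for every $M\le N/2$ with $G_M>1$. Then the guarantee holds for all loads, solar profiles, power limits and admissible prices.*

*Proof.* We improve an arbitrary feasible schedule $(x,y)$ that is not physical. Let $\tau$ be its last simultaneous period and let $\varepsilon=\min(x_\tau,y_\tau)$. Subtract $\varepsilon$ from both $x_\tau$ and $y_\tau$ to obtain $(\hat x,\hat y)$.

Define $(x',y')$ to equal $(x,y)$ before $\tau$, and for $t\ge\tau$ set
$$X'_t=\min\{X'_{t-1}+\hat x_t,\ \chi(Y'_{t-1})\},\qquad Y'_t=\min\{Y'_{t-1}+\hat y_t,\ \psi(X'_{t-1})\}.$$
At most one coordinate moves in each of these periods. By induction, (3) holds, $0\le x'_t\le\hat x_t$, and $0\le y'_t\le\hat y_t=(y_t-x_t)^+$. So $(x',y')$ is feasible in either setting.

For $t\ge\tau$ let $p_t=X_t-X'_t$ and $q_t=Y_t-Y'_t$, and put $p_{\tau-1}=q_{\tau-1}=\varepsilon$. Both sequences are nondecreasing. Call $t$ a *full stop* if $p_t>p_{t-1}$, and an *empty stop* if $q_t>q_{t-1}$.

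At a full stop $X'_t=\chi(Y'_t)$, and at an empty stop $Y'_t=\psi(X'_t)$. Since $(X_t,Y_t)$ satisfies (3), concavity gives, respectively,
$$p_t\le\chi'_+(Y'_t)\,q_t\qquad\text{and}\qquad q_t\le\psi'_+(X'_t)\,p_t.\tag{6}$$
The first stop cannot be an empty stop, because that would give $\varepsilon<q_t\le\bar\rho\varepsilon$.

Divide the stops into maximal runs of one type. By induction on $k$:

- at each stop of the $k$th full run, $Y'_t\ge B_{k-1}$, and hence $X'_t\ge A_k$;
- at each stop of the $k$th empty run, $X'_t\ge A_k$, and hence $Y'_t\ge B_k$.

The derivatives in (6) are therefore at most $u_k$ and $v_k$ in these runs. Let $M\le N/2$ be the number of empty runs, and write $p=p_N$ and $q=q_N$. If $M\ge1$, chaining (6) yields
$$\varepsilon<q\le G_M\varepsilon,\qquad p\ge q/v_M.\tag{7}$$

Passing from $(x,y)$ to $(\hat x,\hat y)$ leaves the grid energy unchanged. Each further unit of discharge removed costs at most $\bar c$, and each unit of charge removed saves at least $\underline c$. The change in cost thus satisfies
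$$\Delta f\le\bar c(q-\varepsilon)-\underline c(p-\varepsilon)-\alpha p-\beta q .$$

*Case (i): $M\ge1$.* By (7), $G_M>1$ and
$$\Delta f\le q\lambda_M-\varepsilon(\bar c-\underline c)\le q\,\Gamma_M/G_M<0.$$

*Case (ii): $M=0$.* Now $q=\varepsilon$, so $\Delta f\le-\underline c(p-\varepsilon)-(\alpha+\beta)\varepsilon$. This is negative unless we have net metering, $\alpha=\beta=0$ and $p=\varepsilon$.

In that remaining case, increase $y'_\tau$ by $(1-\bar\rho)\varepsilon$. For $t\ge\tau$ the state becomes $(X_t-\varepsilon,\ Y_t-\bar\rho\varepsilon)$. The first constraint in (3) has only been relaxed. The second holds because $Y_t-\bar\rho\varepsilon\le\psi(X_t)-\bar\rho\varepsilon\le\psi(X_t-\varepsilon)$. The new discharge is less than $y_\tau$, and the cost strictly decreases. ∎

The condition cannot be relaxed, except possibly at equality.

**Proposition 2.** *In either setting, suppose $\Gamma_M>0$. Suppose also that $\bar x>A_k-A_{k-1}$ and $\bar y>w_k$ for all $k\le M$. Then some instance with $N=2M$ has $J_{\mathcal R}>J_{\mathcal P}$, so none of its relaxed optima is physical.*

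*Proof.* Under net metering, let $L=S=0$, with price $\underline c$ in odd periods and $\bar c$ in even periods. Under zero export, use the flat price $\bar c$, with $(L_t,S_t)=(0,\bar x)$ in odd periods and $(\bar y,0)$ in even periods.

Put $J_0=(\bar c-\beta)B_M-(\alpha+\underline c)A_M$. Every feasible schedule has $Y_N\le\psi(X_N)\le B_M+v_M(X_N-A_M)$, and so
$$(\bar c-\beta)Y_N-(\alpha+\underline c)X_N\le J_0+\lambda_M(Y_N-B_M).\tag{8}$$
The left side is an upper bound on $J$.

A physical schedule moves only one coordinate per period. It therefore satisfies $X_t\le\chi(Y_{t-1})$ and $Y_t\le\psi(X_{t-1})$. It follows that $Y_{2M}\le B_M$, and hence $J_{\mathcal P}\le J_0$.

In $(\mathcal R)$, take $x_1=A_1(d)$ and $y_1=d$. Then discharge to $Y=B_1(d)$, charge to $X=A_2(d)$, and so on. This is feasible for small $d>0$, and by (5) it saves
$$(\bar c-\beta)B_M(d)-(\alpha+\underline c)A_M(d)-(\bar c-\underline c)d=J_0+\Gamma_Md+o(d)>J_0.\qquad∎$$

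Under zero export the assumption on the power limits can be removed, and the failure is not specific to this relaxation. Recall that the *extension complexity* of a polytope is the least number of inequalities in a linear description of it, with auxiliary variables allowed.

**Proposition 3.** *Consider zero export. Fix a finite set $\mathcal U$, penalties and power limits, all rational, such that $\Gamma_M>0$ for some $M$. There is a fixed flat price $c\in(0,\bar c]$ for which the following hold, with only $N$, $L$ and $S$ varying.*

1. *Some instance has $J_{\mathcal R}>J_{\mathcal P}$.*
2. *Computing $J_{\mathcal P}$ is NP-hard.*
3. *For infinitely many $N$, there is an instance in which the convex hull of the optimal physical schedules has extension complexity $2^{\Omega(N/\log N)}$.*

*Proof.* As a function of $\bar c$, the number $\Gamma_M$ is affine, increasing and negative at zero. We may thus lower $\bar c$ to a rational $c$ for which $0<\Gamma_M<c$. Write $\Gamma,\lambda,G,u$ for $\Gamma_M,\lambda_M,G_M,u_1$. Then $G\lambda=c+\Gamma$, $0<\lambda<c$ and $u>1$. Define $J_0$ as in (8), at price $c$.

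Let $n_k=\lfloor w_k/\bar y\rfloor+1$. Fix a rational $d>0$ so small that:

- (5) holds without error terms, and $\chi(Y)=A_1+uY$ on $[0,d]$;
- $d\le B_1$ and $ud\le\min(\bar x,\bar y)$;
- $\ell_k:=(B_k(d)-B_{k-1}(d))/n_k$ lies in $((G-1)d,\ \bar y]$ for all $k\le M$.

*The instance.* Take a SUBSET SUM instance with positive integers $m_1,\dots,m_n$, total $T$ and target $m\in[0,T]$. Put $\kappa=d/T$. The horizon starts with a *prelude* in four parts:

a. $\lceil A_1/\bar x\rceil$ periods with no load and equal amounts of solar energy totaling $A_1$;

b. one period with $L=S=d-\kappa m$;

c. for each item $i$, one period with $L=\kappa m_i$ and $S=2\kappa m_i$;

d. one period with $L=0$ and $S=ud-\kappa(T-m)$.

Then come $M$ nights separated by $M-1$ days. Night $k$ has $n_k$ periods with $(L,S)=(\ell_k,0)$. The day before night $k\ge2$ has enough periods with $(L,S)=(0,\bar x)$ to charge $A_k(d)-A_{k-1}(d)$. Thus $N=n+O(1)$.

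*Schedules that save $J_0+\Gamma d$.* Let $z\in[0,1]^n$ satisfy $\sum_im_iz_i=m$. Charge all the solar energy in parts a and d, and discharge $d-\kappa m$ in part b. In the period of item $i$, take $y=\kappa m_iz_i$ and $x=\kappa m_i(1-z_i)$.

After part b and throughout part c,
$$0\le X-A_1\le\kappa(T-m)=d-\kappa m\le Y\le d\le B_1,$$
so (3) holds. The prelude ends at $(A_1+ud,\ d)$ without using the grid. Now serve every night load from the battery, and recharge to $A_k(d)$ on the day before night $k$.

By (5) this schedule saves exactly $J_0+\Gamma d$. It is physical when $z$ is binary. The choice $z_i=m/T$ shows that $J_{\mathcal R}\ge J_0+\Gamma d$ in every instance.

*An upper bound for physical schedules.* Let a physical schedule end the prelude at $(A_1+D,\ Y^\circ)$, having bought $Z\ge0$ units from the grid. The idle schedule buys nothing in the prelude. Hence $J\le c(Y_N-Y^\circ)-cZ-\alpha X_N-\beta Y_N$, and (8) gives
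$$J-J_0\le\lambda(Y_N-B_M)-cY^\circ-cZ.\tag{9}$$

A physical schedule has $y_t\le L_t$ in every period. The night loads total $B_M+(G-1)d$, and each exceeds $(G-1)d$. If the schedule charges in any night period, then $Y_N-Y^\circ<B_M$, and (9) gives $J<J_0$.

Otherwise, $X$ is constant during each night and $Y$ is constant during each day. Applying the tangent bounds for $\psi$ at $A_k$ and for $\chi$ at $B_{k-1}$ in turn gives $Y_N-B_M\le(G/u)D$. The tangent bound for $\chi$ at zero gives $D\le uY^\circ$. Substituting both in (9),
$$J-J_0\le(\Gamma/u)D-cZ.\tag{10}$$

Let $I$ be the set of items whose periods have $y>0$, and put $\Delta=\kappa(\sum_{i\in I}m_i-m)$. The loads in the prelude give $Y^\circ\le d+\Delta$, so $D\le ud+u\Delta$. The solar surpluses give $D\le ud-\Delta+Z$. Together these imply $D\le ud-|\Delta|+Z$. Therefore
$$J\le J_0+\Gamma d-(\Gamma/u)|\Delta|-(c-\Gamma/u)Z.$$

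So $J\le J_0+\Gamma d$, and equality forces $\Delta=Z=0$. By (10), equality also forces $D=ud$, and hence $Y^\circ=d$. Every item $i\in I$ then discharges exactly $\kappa m_i$.

*Conclusions.* We have $J_{\mathcal P}=J_0+\Gamma d$ if the SUBSET SUM instance is solvable, and $J_{\mathcal P}<J_0+\Gamma d$ otherwise. Any unsolvable instance proves claim 1, and the NP-hardness of SUBSET SUM [18] proves claim 2.

In a solvable instance, the linear map $z_i=y/(\kappa m_i)$ sends the optimal physical schedules onto the binary solutions of $\sum_i m_iz_i=m$. Göös, Jain and Watson [19] give bounded-degree graphs on $\nu$ vertices whose stable set polytopes have extension complexity $2^{\Omega(\nu/\log\nu)}$. We may assume that these graphs have no isolated vertices.

The stable sets are the projections of the binary solutions of $z_i+z_j+z_e=1$, with one equation and one extra variable for each edge $e=ij$. Multiply these equations by distinct powers of 4 and add them. No carries occur, so this gives an equivalent SUBSET SUM instance with $O(\nu)$ items. Projection cannot increase extension complexity, which proves claim 3. ∎

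Claim 3 rules out a repair by valid inequalities. Suppose every optimum of a linear relaxation of $(\mathcal P)$ is a mixture of feasible physical schedules. Its optimal face then projects onto the hull in claim 3. It therefore has $2^{\Omega(N/\log N)}$ inequalities, even if it is tailored to the instance.

*Remark 1.* For zero export and $\beta=0$, the critical penalty is
$$\alpha^*=\bar c\,\sup_{M\ge1}v_M\,(1-1/G_M)^+ .$$
Above it, the guarantee holds for all horizons. For finite rational $\mathcal U$ and rational $0<\alpha<\alpha^*$, problem $(\mathcal P)$ is NP-hard.

### C. Worst-Case Penalty and Realizable Savings

**Proposition 4.** *Consider either setting.*

1. *If $s=0$ or $\underline\rho=\bar\rho$, the guarantee always holds.*
2. *Let $0<s<1$ and $\underline\rho<\bar\rho$. The guarantee holds for all scenario sets with these bounds, and for all horizons, power limits and admissible data, if and only if*
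$$\alpha+\bar\rho\beta\ \ge\ \bar\rho\,\bar c-\underline c-(1-s)\underline\rho\,(\bar c-\underline c).\tag{11}$$

*Proof.* Since $W'_+(A_k)=v_k-1/u_k$, we have $u_kv_k>1$ exactly when $W'_+(A_k)>0$. If $s=0$, then by (4) the concave function $W$ is maximal at zero, so every $u_kv_k\le1$. If $\underline\rho=\bar\rho$, every $u_kv_k=1$. In both cases Proposition 1 gives claim 1.

For claim 2, put
$$\bar G=\frac{\bar\rho}{(1-s)\underline\rho},\qquad \bar\lambda=\bar c-\beta-\frac{\alpha+\underline c}{\bar\rho}.$$
Then (11) says that $\bar G\bar\lambda\le\bar c-\underline c$.

*Sufficiency.* We first show that $G_M<\bar G$ for all $M$. If $u_Mv_M\le1$, then $G_M\le G_{M-1}$, where $G_0=1$. So it suffices to treat $u_Mv_M>1$.

In that case $W$ is strictly increasing up to and slightly beyond $A_M$. By (4), $w_1\ge(1-s)W^*$ and $w_M<W^*$. For $k\ge2$, concavity gives $w_k\ge v_k(A_k-A_{k-1})\ge v_ku_kw_{k-1}$. Hence
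$$G_M\le u_1v_1\,w_M/w_1<\bar G .$$

Now $\Gamma_M\le G_M\bar\lambda-(\bar c-\underline c)$. If $\bar\lambda>0$, this is negative by (11). It is also negative if $\bar\lambda\le0$, because $\bar c=\underline c$ forces $\bar\lambda<0$. Proposition 1 applies.

*Necessity.* Choose $\rho'\in(\underline\rho,\bar\rho)$ and let $\gamma=\bar\rho/\rho'$. Let $M$ be the largest integer with $(1-s)\gamma^{M-1}<1$. For $0<\zeta\le s$ and large $\Lambda\ge1$, take the scenarios
$$(\underline\rho,1,\Lambda,0),\qquad(\rho',1,\Lambda,\zeta),\qquad(\bar\rho,1,1-s,s).$$
Their relative initial SOCs lie in $[1-s,1]$. For large $\Lambda$ we have $\psi(X)=1-s+\bar\rho X$ on a neighborhood of $[0,A_M]$. Also,
$$\chi(Y)=\min\{Y/\underline\rho,\ (Y+\zeta)/\rho',\ (Y+s)/\bar\rho\}.$$
Thus $A_1=0$, $B_1=1-s$, $u_1=1/\underline\rho$, and $v_k=\bar\rho$ for $k\le M$.

In the limit $\zeta=0$, induction gives $B_{k-1}=(1-s)(\gamma^{k-1}-1)/(\gamma-1)$ for $2\le k\le M$, with the middle term of $\chi$ as the unique minimizer at $B_{k-1}$. Indeed, it is smaller than the first term because $B_{k-1}>0$, and smaller than the third because $(1-s)\gamma^{k-1}<1$.

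By continuity, the middle term remains the unique minimizer for small $\zeta>0$. Therefore
$$G_M=(\bar\rho/\underline\rho)\gamma^{M-1}\ge\bar G/\gamma,\qquad \lambda_M=\bar\lambda .$$
If (11) fails, taking $\rho'$ close to $\bar\rho$ gives $\Gamma_M>0$, and Proposition 2 applies. Under zero export we may choose rational data and apply Proposition 3 as well. ∎

*Remark 2.* The extremal set above has uncertain capacity. Under zero export, two scenarios of equal capacity already require at least half of the penalty in (11). Take
$$\mathcal U_2=\{(\underline\rho,1,1,0),\ (\bar\rho,1,1-s,s)\},\qquad r=\bar\rho/\underline\rho .$$
The same induction gives $u_k=1/\underline\rho$ and $v_k=\bar\rho$ as long as $(1-s)r^{k-1}<1$. For the last such index $M$, we have $G_M=r^M\ge\max\{r,\,1/(1-s)\}$. A guarantee for all horizons and power limits thus requires
$$\alpha+\bar\rho\beta\ge\bar c\,\max\{\bar\rho-\underline\rho,\ s\bar\rho\}.$$
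The required penalty does not tend to zero when just one of the two uncertainties does, although any positive penalty works in the limit. Multiplying all entries by a constant in $(1,1/\bar\rho)$ gives $a<1<b$, as in [1], without changing (2).

When the guarantee fails, the relaxation still has a bounded error.

**Proposition 5.** *In either setting, one forward pass turns any feasible schedule with savings $J$ into a feasible physical schedule with savings at least $(1-s)J$. In particular, $J_{\mathcal P}\ge(1-s)J_{\mathcal R}$. For any $0<s<1$ and $\underline\rho<\bar\rho$, no larger factor holds for all penalties and power limits, even with zero export, two scenarios and $N=2$.*

*Proof.* Put $\theta=1-s$ and define
$$Y'_t=Y'_{t-1}+\theta(y_t-x_t)^+,\qquad X'_t=\min\{X'_{t-1}+\theta(x_t-y_t)^+,\ \chi(Y'_{t-1})\}.$$
This schedule is physical. It respects the power limits, any export restriction, and $X'_t\le\chi(Y'_t)$. We must show that $Y'_t\le\psi(X'_t)$. Since the slopes of $\psi$ are below one, subtracting the same $\mu\ge0$ from both coordinates preserves that inequality.

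If no charge has been cut by time $t$, then $(X'_t,Y'_t)=\theta(X_t,Y_t)-(\mu,\mu)$ for some $\mu\ge0$. The claim follows from concavity and $\psi(0)\ge0$.

Otherwise, let $j\le t$ be the last period in which charge was cut. Then $Y'_j=\chi^{-1}(X'_j)$ and $0\le X'_j\le X_j$. With $D=X_t-X_j$, we have, for some $\mu\ge0$,
$$(X'_t,Y'_t)=\big(X'_j+\theta D,\ Y'_j+\theta(Y_t-Y_j)\big)-(\mu,\mu).$$
Feasibility of $(x,y)$ gives $W(X_j)\ge0$ and
$$Y_t-Y_j\le W(X_j)+\psi(X_j+D)-\psi(X_j).$$
Concavity and (4) give
$$\theta W(X_j)\le\min\{W(0),W(X_j)\}\le W(X'_j),$$
$$\theta\,[\psi(X_j+D)-\psi(X_j)]\le\psi(X'_j+\theta D)-\psi(X'_j).$$
Combining these yields $Y'_j+\theta(Y_t-Y_j)\le\psi(X'_j+\theta D)$, which proves feasibility.

We have $x'\le\theta x$, $y'\le\theta y$ and $x'-y'\le\theta(x-y)$. The bill in each period is a nondecreasing convex function of $x_t-y_t$. Hence $J(x',y')\ge J(\theta x,\theta y)\ge\theta J(x,y)$.

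For tightness, use $\mathcal U_2$ in the zero-export instance of Proposition 2, with $M=1$ and large power limits. A physical schedule has $Y_2\le B_1=1-s$, so $J_{\mathcal P}\le\bar c(1-s)$. The relaxed choice $x_1=s/(\bar\rho-\underline\rho)$, $y_1=\underline\rho x_1$ fills both scenarios and permits $y_2=1$. Its savings tend to $\bar c$ as $\alpha,\beta\to0$. ∎

### D. Time-Varying Efficiencies

Now let the initial SOC and its limits be known, with $l,h>0$. Fix nominal coefficients $0<a<b$ and any $0<\delta<\min\{a,(b-a)/2\}$. A scenario is now a sequence $(a_t,b_t)_{t\le N}$ with $|a_t-a|\le\delta$ and $|b_t-b|\le\delta$. The input lists a finite set $\mathcal U$ of such scenarios, and (2) is replaced by
$$-l\le\sum_{i\le t}(a_ix_i-b_iy_i)\le h\qquad\text{for all }t\text{ and all scenarios}.$$
Put $\rho=a/b$ and $\pi=\beta+\alpha/\rho$. Cycling free solar energy through the nominal battery is profitable at price $c$ exactly when $\pi<c$.

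**Proposition 6.** *Consider zero export. Fix rational $a,b,l,h,\delta$ as above, rational power limits and penalties, and a rational flat price $c>\pi$. The implied constants below depend only on these quantities.*

1. *There are instances with two scenarios for which $J_{\mathcal R}=\Omega(N)$ and $J_{\mathcal P}=O(1)$.*
2. *For every fixed $\epsilon\in(0,1/2)$, approximating $J_{\mathcal P}$ within a factor $N^{1/2-\epsilon}$ is NP-hard, even when $|\mathcal U|\le2N$.*
3. *A polynomial-size linear program approximates $J_{\mathcal P}$ within a factor $O\big(\sqrt{N\log(2N|\mathcal U|)}\big)$.*

*Proof.* Fix a rational $\kappa\in(0,1]$ with $(1+\kappa)\pi<c$. Fix a rational $\ell>0$ with
$$2\ell/\rho\le\min(\bar x,\bar y),\qquad 2(b+\delta)\ell/\rho\le\min(l,h).$$
A block of periods that starts at the initial SOC, charges at most $2\ell/\rho$ in total and discharges at most $2\ell$ in total then respects all power and SOC limits.

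*Claim 1.* Let $(L_t,S_t)$ be $(0,\bar x)$ in odd periods and $(\ell,0)$ in even periods. The first scenario is nominal. The second has $a_t=a$, with $b_t=b-\delta$ in odd periods and $b_t=b+\kappa\delta$ in even periods.

A relaxed schedule can use $(x,y)=((1+\kappa)\ell/\rho,\ \kappa\ell)$ in odd periods and $(0,\ell)$ in even periods. Each pair of periods returns both scenarios to the initial SOC and saves $\ell(c-(1+\kappa)\pi)>0$.

A physical schedule cannot discharge in odd periods. Its two final SOCs therefore differ by $\kappa\delta Y_N$, which must be at most $l+h$. So $J_{\mathcal P}\le c(l+h)/(\kappa\delta)$.

*Claim 2.* We reduce from EXACT COVER [18]: given $Q\in\{0,1\}^{m\times n}$, decide whether $Qz=\mathbf 1$ has a binary solution. Adding zero columns ensures that $m\le n$ and that $n$ is large.

Put $\xi=\kappa/n$ and let $R$ be a power of two. The horizon consists of $R$ blocks, each containing, in order:

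- $n$ choice periods with $(L,S)=(\xi\ell,2\xi\ell)$;
- one load period with $(L,S)=(\ell,0)$;
- one refill period with $(L,S)=(0,\bar x)$.

Thus $N=R(n+2)$. In block $j$, let $x_{ji},y_{ji}$ be the decisions in choice period $i$, and let $d_j$ be the discharge in the load period. Define the linear forms
$$F_{j,i}=x_{ji}+y_{ji}-\xi d_j\quad(i\le n),\qquad F_{j,n+k}=\sum_iQ_{ki}y_{ji}-\xi d_j\quad(k\le m).$$

Let $H$ be the $R\times R$ Sylvester–Hadamard matrix, so that $H$ has entries $\pm1$ and $H^{\mathsf T}H=RI$. Include the nominal scenario. For each row $\nu$ of $H$ and each $k\le n+m$, include the scenario whose final SOC, as a function of the schedule, exceeds the nominal one by
$$\delta\sum_{j=1}^RH_{\nu j}F_{j,k}.$$
Every variable has a coefficient of magnitude at most $\delta$ in this expression, so it defines admissible $a_t,b_t$. There are $1+R(n+m)\le2N$ scenarios.

Suppose $Qz=\mathbf 1$ for a binary $z$. In each block take $d_j=\ell$, $y_{ji}=\xi\ell z_i$ and $x_{ji}=\xi\ell(1-z_i)$. In the refill period, charge $(\ell+\sum_iy_{ji})/\rho-\sum_ix_{ji}\ge0$. All the forms vanish, so every scenario returns to the initial SOC after each block. This schedule is feasible and physical, and hence
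$$J_{\mathcal P}\ge R\,\ell\,(c-(1+\kappa)\pi).\tag{12}$$

Suppose instead that there is no exact cover, and take any feasible physical schedule. In block $j$, let $e_j=\max_k|F_{j,k}|$, and let $z_i$ indicate whether $y_{ji}>0$. Since the schedule is physical, $|y_{ji}-\xi d_jz_i|\le e_j$ for every $i$. Some row $k$ has $(Qz)_k\ne1$, so
$$\xi d_j\le\xi d_j\,|(Qz)_k-1|\le(n+1)e_j .$$

Any two final SOCs differ by at most $l+h$. Thus $|\sum_jH_{\nu j}F_{j,k}|\le K:=(l+h)/\delta$ for all $\nu$ and $k$. Orthogonality gives $\sum_jF_{j,k}^2\le K^2$ for each $k$, so $\sum_je_j^2\le2nK^2$. Only load periods can reduce the bill. By the Cauchy–Schwarz inequality,
$$J\le c\sum_jd_j\le\frac{c\,n(n+1)}{\kappa}\,K\sqrt{2nR}.\tag{13}$$

The ratio of the bounds in (12) and (13) is $\Omega(\sqrt N/n^3)$. Take $R$ to be the least power of two that is at least $n^{\lceil4/\epsilon\rceil}$. The reduction is then polynomial, and the ratio exceeds $N^{1/2-\epsilon}$ for large $n$.

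*Claim 3.* In each period, the physical decisions $(x_t,y_t,\sigma_t,g_t)$ that satisfy (1) and $g_t\ge0$ form a union of two polytopes. Replace each union by its convex hull and keep the SOC constraints. This gives a polynomial-size linear program with optimal savings $J_H\ge J_{\mathcal P}$. In this part we regard $J$ as an affine function of all four groups of variables.

Write the optimal decision in each period as the mean of a distribution on physical decisions, and sample the periods independently. The sample has expected savings $J_H$. Let $D$ be its largest absolute SOC displacement from $E^0$ over all times and scenarios.

Mix the sample with the idle schedule, giving the sample weight $1/\max\{1,\,D/\min(l,h)\}$. The result is feasible and physical. The sampled savings are therefore at most $(1+D/\min(l,h))J_{\mathcal P}$.

Each displacement is a sum of at most $N$ independent, uniformly bounded terms, with mean in $[-l,h]$. Hoeffding's inequality and a union bound give $\mathbb E D=O\big(\sqrt{N\log(2N|\mathcal U|)}\big)$. Taking expectations proves the claim. ∎

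Table I collects the results for zero export.

**Table I. Zero-export results over all horizons**

| Battery uncertainty | Penalty needed for the guarantee | Worst-case $J_{\mathcal P}/J_{\mathcal R}$ |
|---|---|---|
| None [1] | $\alpha+\beta>0$ | $1$ |
| Constant parameters, $s=0$ or $\underline\rho=\bar\rho$ | $\alpha+\beta>0$ | $1$ |
| Constant parameters, $s>0$ and $\underline\rho<\bar\rho$ | $\alpha+\bar\rho\beta\ge\bar c(\bar\rho-(1-s)\underline\rho)$ | $1-s$ |
| Time-varying efficiencies | None with $\pi<c$ suffices | $O(1/N)$ |

## V. Example: ESS Operation

We use ratings and costs from the simulations in [1]: SOC limits of 0.75 and 4.25 kWh, power limits of 3 kW, hourly periods and $b=1/0.95$. The flat price is 0.11 per kWh, $\alpha=0.001$, $\beta=0$, and there is no export.

Consider two scenarios. The first has $a=0.94$ and $E^0=4.25$ kWh. The second has $a=0.96$ and $E^0=4.15$ kWh. Hour 1 has 3 kWh of solar energy and no load. Hours 2 and 3 each have 2 kWh of load and no solar energy.

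A physical schedule must be idle in hour 1, because the first scenario is full and there is no load. If it charges in hour 2 or 3, it saves at most 0.22. Otherwise it can deliver $0.95\times3.40=3.23$ kWh. Hence $J_{\mathcal P}=0.3553$.

The relaxation can take $x_1=3$ and $y_1=2.679$. The first scenario stays full, while the second rises to 4.21 kWh. The battery then delivers $0.95\times3.46=3.287$ kWh and saves $0.36157-0.003=0.35857$. Every optimal relaxed schedule is therefore non-physical.

Up to scale, this set is $\mathcal U_2$ with $s=1/35$, $\bar\rho=0.912$ and $r=48/47$. Its largest gain is $G_2=r^2$, so
$$\alpha^*=0.11\times0.912\times\big(1-(47/48)^2\big)\approx0.00414 .$$
The general bound (11) gives about $0.00490$.

For a larger SOC spread of 10%, with $\bar\rho=0.9025$ and the peak price of 0.18 used in [1], Remark 2 shows that a guarantee for all horizons needs $\alpha>0.016$ when $\beta=0$. This holds however close the two distinct efficiencies are, although the violating horizon grows as they approach each other.

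## VI. Conclusion

For robust schedules with constant battery parameters, the guarantees of [1] extend unchanged when either the relative initial SOC or the round-trip efficiency is known. When both are uncertain, (11) is the exact worst-case penalty. Under zero export, each finite rational scenario set has a critical penalty that separates an exact linear program from an NP-hard problem. Time-varying efficiency scenarios defeat every penalty that leaves cycling profitable.

These results concern one schedule chosen for the whole prediction horizon, as in a single robust model predictive control solve. Policies that adapt to later SOC measurements are not covered. The complexity of $(\mathcal P)$ under net metering below the critical penalty also remains open.

## References

[1] K. Garifi, K. Baker, D. Christensen, and B. Touri, "Control of energy storage in home energy management systems: Non-simultaneous charging and discharging guarantees," arXiv:1805.00100, 2018.

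[2] Z. Li, Q. Guo, H. Sun, and J. Wang, "Sufficient conditions for exact relaxation of complementarity constraints for storage-concerned economic dispatch," *IEEE Trans. Power Syst.*, vol. 31, no. 2, 2016.

[3] D. Zarrilli, A. Giannitrapani, S. Paoletti, and A. Vicino, "Energy storage operation for voltage control in distribution networks: A receding horizon approach," *IEEE Trans. Control Syst. Technol.*, vol. 26, no. 2, 2018.

[4] D. Han, N. Jiang, S. S. Dey, and W. Xie, "Regularized MIP model for integrating energy storage systems and its application for solving a trilevel interdiction problem," *INFORMS J. Comput.*, 2025.

[5] A. Joshi, H. Kebriaei, V. Mariani, and L. Glielmo, "A sufficient condition to guarantee non-simultaneous charging and discharging of household battery energy storage," arXiv:2104.06267, 2021.

[6] E. Prat, R. M. Lusby, and P. Pinson, "Sufficient a priori conditions for the linear relaxation of the energy storage scheduling problem," arXiv:2508.12999, 2025.

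[7] S. Liu, Z. Li, and Y. Guo, "A necessary and sufficient condition for exact relaxation of energy storage power dispatch," arXiv:2607.21902, 2026.

[8] F. Al Taha and E. Bitar, "When are lossy energy storage optimization models convex?" arXiv:2403.14010, 2024.

[9] D. Lauinger, L. Coté, and A. Sun, "Storage participation in electricity markets: Time discretization through robust optimization," arXiv:2510.10856, 2025.

[10] M. Wedemeyer, A. Mitsos, and M. Dahmen, "Robust design of multi-energy systems accounting for mixed-integer operational problems," arXiv:2604.26613, 2026.

[11] M. B. Elgersma, G. Morales-España, K. I. Aardal, N. Helistö, J. Kiviluoma, and M. M. de Weerdt, "Tight MIP formulations for optimal operation and investment of storage including reserves," arXiv:2411.17484, 2024.

[12] J. M. Morales, "The polyhedral structure of energy storage operations: Convex hull and valid inequalities," arXiv:2506.21470, 2025.

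[13] I. Bansal and O. Günlük, "Warehouse problem with bounds, fixed costs and complementarity constraints," preprint, 2023.

[14] M. Florian, J. K. Lenstra, and A. H. G. Rinnooy Kan, "Deterministic production planning: Algorithms and complexity," *Management Sci.*, vol. 26, no. 7, 1980.

[15] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, no. 2, 1985.

[16] M. Charikar, A. Newman, and A. Nikolov, "Tight hardness results for minimizing discrepancy," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2011.

[17] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, no. 4, 1987.

[18] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, Plenum, 1972.

[19] M. Göös, R. Jain, and T. Watson, "Extension complexity of independent set polytopes," *SIAM J. Comput.*, vol. 47, no. 1, 2018.
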